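# BERRY'S RULE FOR THE BERNOULLI TWO-ARMED BANDIT CAN BE OBEYED AT A COST OF $o(\sqrt n)$, UNIFORMLY IN THE PRIOR MEASURE

Claude

*Autonomous unpublished manuscript*

Two independent Bernoulli arms have priors proportional to $\rho^{r_0}(1-\rho)^{r_0'}d\mu(\rho)$ and $\lambda^{l_0}(1-\lambda)^{l_0'}d\mu(\lambda)$, with a common measure $\mu$, and $n$ observations are to be allocated between them. Berry conjectured that an arm is optimal whenever it has no more information and no smaller expectation than the other. We prove that the best strategy obeying this rule at every stage is within $Cn^{1/2-\gamma}$ expected successes of the optimum. The constants $C$ and $\gamma>0$ are absolute, and $\mu$ and the exponents are arbitrary. For comparison, the largest Bayes regret is of order $n^{1/2}$. The main step is an exact version of the conjecture, valid at every horizon, for arms whose expectations are lazy nearest-neighbor martingales with step probabilities nonincreasing in age. The exact conjecture for Bernoulli arms is not settled here.

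**1. Introduction.** Conjecture B of Berry [2] expresses the principle that, of two equally promising treatments, the less familiar should be tried. Let the right and left arms have independent success probabilities $\rho$ and $\lambda$, with distributions

$$dR(\rho)\propto\rho^{r_0}(1-\rho)^{r_0'}d\mu(\rho),\qquad dL(\lambda)\propto\lambda^{l_0}(1-\lambda)^{l_0'}d\mu(\lambda).\tag{1}$$

Here $\mu$ is any measure on $[0,1]$, the exponents are any real numbers for which both distributions can be normalized, and $0^0=1$. We call $R$ the distribution $(r_0,r_0')$, and $r_0+r_0'$ its *information*. An observation raises one exponent by one, so the posterior distributions again have the form (1).

Let $V_n(R,L)$ be the largest expected number of successes in $n$ observations. Let $\Delta_n(R,L)$ be the advantage of beginning on the right arm rather than the left, with optimal continuation in both cases.

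CONJECTURE B. *If $r_0+r_0'\le l_0+l_0'$ and $E(\rho\mid R)\ge E(\lambda\mid L)$, then $\Delta_n(R,L)\ge0$ for every $n$.*

A strategy obeys *Berry's rule* if, at every stage at which some arm has no more information and no smaller posterior expectation than the other, it observes such an arm. Let $U_n(R,L)$ be the largest expected number of successes among these strategies. The conjecture is equivalent to the identity $U_n=V_n$ for all $n$ and all priors (1). We prove the following.

THEOREM 1.1. *There are absolute constants $C$ and $\gamma>0$ such that, for every $n$, every $\mu$ and every pair of priors of the form* (1),

$$0\le V_n(R,L)-U_n(R,L)\le Cn^{1/2-\gamma}.\tag{2}$$

The proof gives $\gamma=1/2000$, which we have not tried to improve. The content of (2) is its uniformity. The largest Bayes regret has order $n^{1/2}$ (see Vogel [9]), and this order is reached by priors that depend on $n$ and leave the better arm in doubt throughout the experiment. Theorem 1.1 covers these priors, whatever their shape. Section 6 shows that (2) fails if the threshold in the rule is moved in favor of the less informed arm by any fixed positive multiple of $n^{-1/2}$.

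Joshi [6] published a proof of Conjecture B for arbitrary $\mu$. It depends on an inequality for posterior expectations that is false in general (Note 2.1), and later authors regard the conjecture as open [11], [12]. The analogue for geometric discounting follows from monotonicity of the Gittins index. That was proved by Gittins and Wang [4] for beta priors, and by Yu [12] for priors ordered by relative log-concavity. With a finite horizon there is no index theorem, and these results do not compare the two possible first observations. Diffusion approximations on the scale $n^{-1/2}$ are well known (see, for example, [8]), but do not by themselves say which arm to choose.

Section 2 collects facts about the posterior distributions. Section 3 proves the exact theorem for arms moving by unit steps. Section 4 transfers it to arms moving by small steps, and Section 5 reduces arbitrary Bernoulli arms to that case.

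Throughout, $C$ denotes an absolute constant that may change from line to line, and $z^{\pm}=\max(\pm z,0)$. Strategies may be randomized; by backward induction this changes neither $U_n$ nor $V_n$. The *cost* of an arm is what is lost by choosing it and then continuing optimally. It is $\Delta^-$ for the right arm and $\Delta^+$ for the left. The shortfall of any strategy from the optimum is the expected sum of the costs of its choices.

**2. Posterior expectations and variances.** We begin with the inequality just mentioned.

*Note* 2.1. Let $\mu$ have masses $4,4,1$ at $\frac13,\frac23,1$. The distributions $(0,0)$, $(2,1)$ and $(3,2)$ all have expectation $5/9$, while $(1,1)$ has expectation $1/2$. This contradicts Theorem 2.1 of [6], with $(r_0,r_0')=(0,0)$, $(l_0,l_0')=(2,1)$, and one success and one failure added to each arm.

We shall use instead the fact that, at a fixed expectation, the variance does not increase with the information. This monotonicity is known; see [12], and [3], [1] for other observation models. We also need bounds on the derivatives.

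LEMMA 2.1. *Let $\mu$ be finite, let the convex hull of its support be $[a,b]$ with $0<b-a\le w$, and suppose that $p(1-p)\ge1/K$ on $[a,b]$. For each real $N$ and each $x\in(a,b)$ there is exactly one distribution $(r,N-r)$ with expectation $x$. Its variance $v(x,N)$ satisfies*

$$v\le(x-a)(b-x),\qquad \Big|\frac{\partial v}{\partial x}\Big|\le2w,\qquad -Kw^4\le\frac{\partial v}{\partial N}\le0.\tag{3}$$

PROOF. The density is proportional to $\exp\{rT(p)-N\psi(p)\}$, where $T=\log\{p/(1-p)\}$ and $\psi=-\log(1-p)$. The expectation has derivative $\operatorname{Cov}(p,T)>0$ in $r$, and tends to $a$ and $b$ as $r\to\mp\infty$. Thus $r$ is a smooth function of $(x,N)$. The first inequality follows from $E(p-a)(b-p)\ge0$.

If $p'$ is an independent copy of $p$, then

$$\Big|\frac{\partial v}{\partial r}\Big|=\tfrac12\big|E\,(p+p'-2x)(p-p')\{T(p)-T(p')\}\big|\le2w\operatorname{Cov}(p,T).$$

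This gives the second inequality.

At fixed $x$ we have $\partial r/\partial N=c$, where $c=\operatorname{Cov}(p,\psi)/\operatorname{Cov}(p,T)$. Since $\psi'/T'=p$, the number $c$ lies in $[a,b]$. Put

$$H=cT-\psi=c\log p+(1-c)\log(1-p).$$

Then $\operatorname{Cov}(p,H)=0$ and $\partial v/\partial N=E(p-x)^2(H-EH)$. As $H$ is concave, the part of $[a,b]$ on which $H\ge EH$ is an interval $[p_1,p_2]$. Because $H-EH$ is orthogonal to linear functions,

$$\partial v/\partial N=E(p-p_1)(p-p_2)(H-EH)\le0.$$

Finally $|H'|=|c-p|/\{p(1-p)\}\le Kw$, so $|H-EH|\le Kw^2$. The lower bound follows. ∎

The next lemma concerns arbitrary distributions on $[0,1]$. Write $R\succeq L$ if they have densities $f,g$ with respect to some measure such that $f(p')g(p)\ge f(p)g(p')$ for $p<p'$. This implies that $R$ is stochastically larger than $L$. Let $d(R,R')$ be the least value of $E|\rho-\rho'|$ over couplings of $R$ and $R'$. Part (i) and the recursion in its proof are due to Berry [2].

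LEMMA 2.2. *For every horizon $m$:*

(i) *$R\succeq L$ implies $\Delta_m(R,L)\ge0$;*

(ii) *$|\Delta_m(R,L)-\Delta_m(R',L)|\le2m^2d(R,R')$;*

(iii) *$\Delta_m^-(R,L)\le E(\lambda-\rho)^+$.*

PROOF. Compare each first choice with observing both arms once and then continuing optimally. If a star denotes updating by one observation, this gives

$$\Delta_m(R,L)=E\Delta_{m-1}^+(R^*,L)-E\Delta_{m-1}^-(R,L^*),\qquad\Delta_1=E\rho-E\lambda.\tag{4}$$

If $R\succeq R'$, couple their observations so that a success for $R'$ entails one for $R$. Then $R^*\succeq R'^*$. Induction in (4) gives $\Delta_m(R,L)\ge\Delta_m(R',L)$, and (i) follows from $\Delta_m(L,L)=0$.

The expected payoff of a fixed strategy, given $\rho$ and $\lambda$, is $m^2$-Lipschitz in $\rho$. This proves (ii).

For (iii), beginning on the right and ignoring the result earns $E\rho+V_{m-1}$, whereas $V_m\le V_{m-1}+E\max(\rho,\lambda)$. ∎

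Now let $R=(r,r')$ and $L=(l,l')$, with the arms labeled so that $r+r'\le l+l'$. Fix $\varepsilon\in(0,1)$. Call the pair *contested* if $l>r$, $l'>r'$, and $R$ gives mass greater than $\varepsilon$ to each of $[0,p^*)$ and $(p^*,1]$, where

$$p^*=\frac{l-r}{l+l'-r-r'}.$$

LEMMA 2.3. (i) *If the pair is not contested, any arm of maximal expectation has cost at most $4m^2\varepsilon$ at horizon $m$.*

(ii) *If the pair is contested and $J$ is an interval with $R(J^c)\le\varepsilon/2$, then $L(J^c)\le2R(J^c)/\varepsilon$. Moreover the restriction of $\mu$ to $J$ has at least two support points.*

PROOF. When $l>r$ and $l'>r'$, the density $g=dL/dR$ increases up to $p^*$ and then decreases. In all other cases $R$ and $L$ are comparable under $\succeq$.

Suppose the pair is not contested. Then some $R'$ with $d(R,R')\le\varepsilon$ is comparable with $L$: take $R$ itself, or $R$ conditioned on $[p^*,1]$ or on $[0,p^*]$. Assume $R'\succeq L$; the other case is the same with the inequalities reversed. By Lemma 2.2 the right arm has cost at most $2m^2\varepsilon$. If the left arm has maximal expectation, then

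$$d(R',L)=E(\rho\mid R')-E(\lambda\mid L)\le\varepsilon.$$

Hence $d(R,L)\le2\varepsilon$ and $|\Delta_m(R,L)|\le4m^2\varepsilon$. This proves (i).

In (ii), each of $J\cap[0,p^*)$ and $J\cap(p^*,1]$ has $R$-mass greater than $\varepsilon/2$. At a point outside $J$, the value of $g$ is at most its infimum on one of these sets. Since $\int g\,dR=1$, it follows that $g\le2/\varepsilon$ outside $J$. ∎

**3. The conjecture for arms that move by unit steps.** In this section an arm has an integer position $x$ and an integer age $i\ge0$. When chosen, it pays $x$ and its age increases by one. It then moves to each of $x\pm1$ with probability $\kappa_i(x)$, and otherwise stays where it is. The two arms move independently and are governed by the same function $\kappa$.

ASSUMPTION 3.1. *For all $x$ and $i$, $0\le\kappa_{i+1}(x)\le\kappa_i(x)\le\frac14$.*

Nothing is assumed about the dependence on $x$. Write

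$$f''(x)=f(x+1)-2f(x)+f(x-1),\qquad P_if=f+\kappa_if''.$$

The operator $P_i$ fixes linear functions and preserves monotonicity.

Play ends when the two ages add up to a given integer $S$. For $i+j<S$, let $\Delta(x,i;y,j)$ be the advantage of an arm in state $(x,i)$ over one in state $(y,j)$. It equals $x-y$ if $i+j=S-1$. Otherwise, as in (4),

$$\Delta(x,i;y,j)=P_i[\Delta^+(\cdot,i+1;y,j)](x)-P_j[\Delta^-(x,i;\cdot,j+1)](y).\tag{5}$$

Interchanging the arms changes the sign of $\Delta$. By induction in (5), $\Delta$ is nondecreasing in $x$, and it equals $x-y$ when $|x-y|\ge S$.

THEOREM 3.1. *Under Assumption 3.1, for all $x$ and $y$,*

$$\Delta^-(x,i;y,j)\le(y-x)^+\qquad(i\le j,\ i+j<S),\tag{6}$$

$$\Delta^-(x,i;y,j)\le\Delta^-(x,i+1;y,j)\qquad(i<j,\ i+j<S-1).\tag{7}$$

*In particular, an arm whose age is no greater and whose position is no lower than the other's is optimal.*

A decrease of $\kappa_i$ has an effect of definite sign only where the function acted on is convex. The proof establishes convexity of $\Delta^+$ just up to the region where the optimal arm changes, and this is enough. The following lemma supplies it at the last point needed. Its proof counts crossings with straight lines, in the manner of Karlin [7].

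LEMMA 3.1. *Let $u_I(x)=(x-y)^+$, and let $u_k=(P_ku_{k+1}-g_k)^+$ for $m\le k<I$, where each $g_k$ is nonnegative and nonincreasing. Suppose that $a\le y$ is an integer with $u_k(a)\le u_m(a)$ for $m\le k\le I$. Then $u_m''(a+1)\ge0$.*

PROOF. Call a linear function $\ell$ *admissible* if it has positive slope and $\ell(a)>u_m(a)$. Such a function is positive on $[a,\infty)$, and $c\ell$ is admissible for $c\ge1$. We show by downward induction on $k$ that, for every admissible $\ell$ and every $x\ge a$,

$$u_k(x)>\ell(x)\quad\text{implies}\quad u_k(x+1)>\ell(x+1).\tag{8}$$

For $k=I$ this holds because $\ell(y)>0$, which makes $(x-y)^+/\ell(x)$ nondecreasing on $[a,\infty)$.

Let $k<I$ and $u_k(x)>\ell(x)$. By hypothesis $x\ge a+1$. Put

$$c=1+g_k(x)/\ell(x),\qquad f=u_{k+1}-c\ell.$$

Then $P_kf(x)>0$, so $f$ is positive at one of $x-1,x,x+1$. By the induction hypothesis, $f(x+1)>0$ and $f(x+2)>0$.

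It follows that $P_kf(x+1)>0$. This is clear if $f(x)\ge0$. If $f(x)<0$, the induction hypothesis gives $f(x-1)\le0$, and so

$$0<P_kf(x)\le\tfrac14f(x+1)-\tfrac12|f(x)|.$$

Therefore $P_kf(x+1)\ge\frac12f(x+1)-\frac14|f(x)|>0$. In either case

$$u_k(x+1)>c\ell(x+1)-g_k(x)\ge\ell(x+1),$$

which proves (8).

The function $u_m$ is nondecreasing, so the lemma is immediate if $u_m(a+1)=u_m(a)$. Otherwise, for small $\epsilon>0$, the line through $(a,u_m(a)+\epsilon)$ and $(a+1,u_m(a+1)-\epsilon)$ is admissible. Apply (8) to it at $x=a+1$ and let $\epsilon\to0$. ∎

PROOF OF THEOREM 3.1. We use downward induction on the larger age $j$. Assume that (6) and (7) hold for all greater values of $j$. Put $I=S-1-j$. The case $I=0$ is immediate, so let $I\ge1$. Fix $y$ and write

$$D_i(x)=\Delta(x,i;y,j),\qquad u_i=D_i^+,\qquad g_i(x)=P_j[\Delta^-(x,i;\cdot,j+1)](y).$$

Then $D_I(x)=x-y$, and

$$D_i=P_iu_{i+1}-g_i\qquad(0\le i<I).\tag{9}$$

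Each $g_i$ is nonnegative and nonincreasing, and is positive far to the left.

Let $i_0=\min(j,I-1)$. The induction hypothesis at $j+1$ gives

$$g_i(y+1)=0\quad(i\le i_0),\qquad g_i\le g_{i+1}\quad(i<i_0).\tag{10}$$

We also have

$$u_i(x)=0\qquad(x\le y,\ j\le i\le I).\tag{11}$$

For $i>j$ this is the induction hypothesis (6) with the arms interchanged. For $i=j$ it follows from antisymmetry and monotonicity.

Let $b_i$ be the least integer at which $g_i$ vanishes. By (10), $b_0\le\dots\le b_{i_0}\le y+1$. We claim that, for $i\le i_0$ and $x\le b_i$,

$$u_{i+1}''(x)\ge0,\qquad u_i(x)\ge u_{i+1}(x),\qquad\text{and, if } i<j,\quad D_i(x)\ge D_{i+1}(x).\tag{12}$$

This is proved by a second downward induction, on $i$.

First let $i=i_0=I-1$. Then $u_I$ is convex, and

$$D_i(x)=x-y+\{\kappa_i(y)-\kappa_j(y)\}\mathbf 1_{\{x=y\}}\ge D_I(x).$$

So (12) holds.

Next let $i=i_0=j$. For $x\le y$, (12) follows from (11), since a nonnegative function has a nonnegative second difference at each of its zeros. Lemma 3.1 with $m=j+1$ and $a=y$ gives $u_{j+1}''(y+1)\ge0$. Then (9) and (10) give $u_j(y+1)\ge u_{j+1}(y+1)$.

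Now let $i<i_0$, and assume (12) for all larger indices up to $i_0$. From (9),

$$D_i-D_{i+1}=P_i(u_{i+1}-u_{i+2})+(\kappa_i-\kappa_{i+1})u_{i+2}''+(g_{i+1}-g_i).\tag{13}$$

If $x<b_i$, then $x+1\le b_{i+1}$, and all three terms in (13) are nonnegative at $x$. This proves the last two assertions of (12) there. The first is clear if $u_{i+1}(x)=0$. Otherwise $u_{i+1}(x)=D_{i+1}(x)$, and (9) gives

$$\kappa_i(x)u_{i+1}''(x)=D_i(x)-D_{i+1}(x)+g_i(x)>0.$$

There remains the point $x=b_i$. Put $a=b_i-1\le y$. By (12), $u_k(a)$ is nonincreasing in $k$ for $i+1\le k\le i_0+1$. For any larger $k\le I$ it vanishes by (11). Lemma 3.1 with $m=i+1$ therefore gives $u_{i+1}''(b_i)\ge0$. Since $g_i(b_i)=0$, (9) yields

$$D_i(b_i)\ge u_{i+1}(b_i)\ge D_{i+1}(b_i).$$

This completes the proof of (12).

Inequality (7) follows, because $D_i\ge D_{i+1}$ to the left of $b_i$ and $D_i\ge0$ elsewhere. Iterating (7) gives, for $i\le\min(j,I)$,

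$$D_i^-(y)\le D^-_{\min(j,I)}(y)=0.$$

By monotonicity, (6) holds for $x\ge y$. For $x<y$, (9) and the induction hypothesis give

$$D_i^-(x)\le g_i(x)\le P_j[(\cdot-x)^+](y)=y-x.$$

Thus (6) and (7) hold for $j$. ∎

**4. Arms that move by small steps.** Let $n\ge1$ and $A\ge1$. For $\alpha=1,2$, arm $\alpha$ now has a real initial age $t_\alpha$ and a Markov chain $M_0^\alpha,M_1^\alpha,\dots$ with a fixed starting point. The two chains are independent. After being chosen $i$ times, the arm has age $t_\alpha+i$ and value $M_i^\alpha$. Choosing it again pays $M_i^\alpha$ and reveals $M_{i+1}^\alpha$.

ASSUMPTION 4.1. *The chains take values in $[0,A]$. There is a function $\sigma(x,t)$ with values in $[0,A]$ that vanishes for $x\notin(0,A)$, is $A$-Lipschitz in each variable, and is nonincreasing in $t$, such that, given the past, $\xi=M^\alpha_{i+1}-M^\alpha_i$ satisfies*

$$E\xi=0,\qquad\Big|E\xi^2-\frac1n\sigma^2\Big(M_i^\alpha,\frac{t_\alpha+i}n\Big)\Big|\le\frac{A^3}{n^{3/2}},\qquad E\xi^4\le\frac{A^4}{n^2}.\tag{14}$$

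For $\theta\ge0$, call a strategy *$\theta$-obedient* if it meets two requirements. When the ages differ, it chooses the younger arm unless the value of the older exceeds that of the younger by more than $\theta$. When the ages agree, it chooses an arm of maximal value.

THEOREM 4.1. *Under Assumption 4.1, for every $\theta\ge0$ and every horizon $m\le n$, some $\theta$-obedient strategy has expected payoff within*

$$n(\theta+CA^5n^{-1/24})\tag{15}$$

*of the maximum over all strategies.*

Shifting the time variable, we may suppose that $t_1,t_2\ge0$. Put

$$h=2An^{-1/2},\qquad k=\lceil n^{1/2}\rceil,\qquad\eta=n^{-1/24},\qquad\kappa_i(x)=\frac{\sigma^2(hx,i/n)}{2nh^2}.$$

Assumption 3.1 holds. Let $Z^\alpha$ be $h$ times the corresponding walk of Section 3, started at age $\lfloor t_\alpha\rfloor$ with $|Z_0^\alpha-M_0^\alpha|\le h$. It stays in $[-h,A+h]$. It also satisfies (14), with the right sides of the two inequalities multiplied by 4.

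LEMMA 4.1. *For each arm, $M$ and $Z$ can be constructed together in blocks of $k$ steps so that the following hold.*

(i) *Given the earlier blocks of both chains, the next block of each has its own Markov law.*

(ii) *With probability at least $1-CA^4\eta$,*

$$|M_{i'}-Z_i|\le\eta\qquad\text{whenever } i,i'\le n+k\text{ and }|i-i'|\le k.\tag{16}$$

PROOF. Put $\delta=k/n$. Consider a block that begins with values $x$ and $z$, when the age of the $M$-arm is $nt$. Let $Y$ and $Y'$ be the total increments of the two chains over the block. Couple $Y$ and $Y'$ by their quantiles, which minimizes $E(Y-Y')^2$. Then fill in each block conditionally on its total. This gives (i).

By Burkholder's inequality, the largest displacement of either chain within a block has fourth moment at most $CA^4\delta^2$.

We use the Skorokhod representation for martingales ([5], Theorem A.1). It realizes the steps $\xi_l$ as increments of a Brownian motion $B$ between stopping times. Given the past, the durations $\tau_l$ satisfy $E\tau_l=E\xi_l^2$ and $E\tau_l^2\le CE\xi_l^4$. Put $\tau=\sum\tau_l$ and $s=\sigma^2(x,t)\delta$. Then

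$$E(B_\tau-B_s)^2=E|\tau-s|\le CA^2k^{1/2}n^{-1}+CA^3\delta^{3/2}\le CA^3\delta^{3/2}.$$

The first term bounds the deviation of $\tau$ from the sum of the conditional variances. The second bounds the deviation of that sum from $s$, by (14) and the Lipschitz property.

Thus $Y$ is within mean square distance $CA^3\delta^{3/2}$ of a centered normal variable with variance $\sigma^2(x,t)\delta$. The same holds for $Y'$, with $z$ in place of $x$. Hence $e=Y-Y'$ satisfies

$$Ee=0,\qquad Ee^2\le3A^2\delta(x-z)^2+CA^3\delta^{3/2},\qquad E|e|^3\le CA^3\delta^{3/2}.\tag{17}$$

Following the idea of Yamada and Watanabe [10], we smooth the absolute value. Let $F(u)=(u^2+\epsilon^2)^{1/2}$ with $\epsilon=n^{-1/12}$. Its ordinary derivatives satisfy

$$F''\le1/\epsilon,\qquad u^2F''(u)\le\epsilon,\qquad|F'''|\le3/\epsilon^2.$$

Taylor's formula and (17) give

$$EF(x-z+e)-F(x-z)\le C\delta(A^2\epsilon+A^3\delta^{1/2}\epsilon^{-2})\le C\delta A^3n^{-1/12}.$$

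At most $C/\delta$ blocks are needed, so $E|M-Z|\le CA^3n^{-1/12}$ at the end of the last one. At the ends of blocks, $M-Z$ is a martingale. By Doob's inequality its modulus ever exceeds $\eta/2$ with probability at most $CA^3\eta$.

The probability that some displacement within a block exceeds $\eta/6$ is at most $CA^4\delta\eta^{-4}\le CA^4\eta$. Outside these two events, (16) holds. ∎

PROOF OF THEOREM 4.1. Use independent couplings for the two arms, and let $G$ be the event that (16) holds for both. Let $V$ and $W$ be the optimal values at horizon $m$ for the $M$-arms and the $Z$-arms.

By Lemma 4.1(i), a player who observes a block of $M$ can generate the matching block of $Z$ by auxiliary randomization, and conversely. A player holding the $M$-arms can therefore imitate a strategy $\pi$ for the $Z$-arms. He keeps a virtual count for each arm. When $\pi$ calls for an arm with virtual count $i$, he brings its actual count up to $k\lceil(i+1)/k\rceil$ if necessary, reads off $Z_{i+1}$, and advances the virtual count. He continues until $\pi$ has made $m$ choices. His first $m$ actual choices define a strategy with horizon $m$.

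Each actual count exceeds the virtual count by at most $k$. So the number of times an arm occurs among his first $m$ choices differs by at most $k$ from the number of times $\pi$ uses it. On $G$, the two total payoffs differ by at most $n\eta+CAk$. Off $G$, they differ by at most $CAn$. Their expectations therefore differ by at most $CA^5n\eta$.

Applying this in the reverse direction, to an optimal strategy for the $M$-arms, gives

$$V\le W+CA^5n\eta.\tag{18}$$

Now let $\pi$ choose the strictly younger $Z$-arm whenever its value is at least that of the other minus $\theta+2\eta$. In all other states let $\pi$ choose optimally. By (6), each choice has cost at most $\theta+2\eta$. Hence $\pi$ earns at least

$$W-n(\theta+2\eta).\tag{19}$$

Imitate $\pi$ with one change. Whenever the player is about to make a choice forbidden by $\theta$-obedience, he chooses the other arm, stores the observation for later use, and tries again. The resulting strategy is $\theta$-obedient. We show that on $G$ each actual count still exceeds the virtual count by at most $k$.

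Suppose this has been so until now, and that $\pi$ calls for arm 2, say, while the player is forced to choose arm 1. Let the virtual counts be $i,j$ and the actual counts $i',j'$. Then

$$j'\le j+k-1,\qquad t_1+i'\le t_2+j',\qquad M^1_{i'}\ge M^2_{j'}-\theta.$$

By (16), $Z^1_i\ge Z^2_j-\theta-2\eta$. Since $\pi$ called for arm 2, we must have $\lfloor t_1\rfloor+i\ge\lfloor t_2\rfloor+j$. Consequently

$$t_1+i'\le t_2+j+k-1<t_1+i+k.$$

So $i'<i+k$, and the bound survives the forced choice.

The comparison of payoffs therefore applies to the modified imitation. Together with (18) and (19), it proves (15). ∎

**5. Berry's rule.** We now prove Theorem 1.1. Since $V_n-U_n\le n$, we may assume that $n$ exceeds a suitable absolute constant. Put

$$\varepsilon=n^{-3},\qquad\beta=n^{-1/800},\qquad K=4/\beta,\qquad u=12\log n.$$

Regard the outcomes on each arm as generated in advance. For either arm, let $\hat p_i$ be the proportion of successes among its first $i$ outcomes, and let $\beta_i=\min(\hat p_i,1-\hat p_i)$. Define $J_0=[0,1]$ and

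$$J_i=\{p\in[0,1]:|p-\hat p_i|\le2(\beta_iu/i)^{1/2}+u/i\}\qquad(i\ge1).\tag{20}$$

By Chernoff's bound, the Kullback–Leibler divergence of $\hat p_i$ from the true $p$ exceeds $u/i$ with probability at most $2e^{-u}$. This divergence dominates both $(\sqrt p-\sqrt{\hat p_i})^2$ and the corresponding expression for failures. Hence $J_i$ misses $p$ with probability at most $2n^{-12}$.

Let $q_i$ be the posterior probability of $J_i^c$ given those $i$ outcomes. By Markov's inequality, except with probability at most $4n^{-3}$,

$$q_i\le n^{-8}\qquad\text{for both arms and all } i\le n.\tag{21}$$

The strategy has two phases.

*The first phase.* If the current pair of posteriors is not contested, choose an arm of maximal expectation, taking the less informed one in case of a tie.

If the pair is contested, one arm has strictly less information. Let $i$ be the number of observations so far taken on that arm. If, for that arm,

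$$i\ge\beta n,\qquad\beta_i\ge\beta,\qquad q_i\le n^{-8},\tag{22}$$

pass to the second phase. Otherwise choose that arm. All these choices obey Berry's rule.

By Lemma 2.3(i), the uncontested stages cost at most $4n^3\varepsilon=4$ in total. When (21) holds, Lemmas 2.2(iii) and 2.3(ii) show that a contested stage costs at most $|J_i|+3n^{-5}$. At such a stage either $i<\beta n$ or $\beta_i<\beta$. Each value of $i$ occurs at most once for each arm.

Summing (20) over these stages, and allowing a cost of $n$ when (21) fails, we find that the expected cost of the first phase is at most

$$C\{(\beta n\log n)^{1/2}+\log^2n\}.\tag{23}$$

*The second phase.* Condition on a state at which this phase begins, and let $J$ be the interval $J_i$ of the less informed arm. By (20) and (22), for large $n$,

$$|J|\le Kn^{-1/2},\qquad J\subset[\beta/2,\,1-\beta/2].$$

In particular $p(1-p)\ge1/K$ on $J$. By Lemma 2.3(ii), both posteriors give $J^c$ mass at most $2n^{-5}$. Let $\tilde R$ and $\tilde L$ be the posteriors conditioned on $J$. They have the form (1) for the restriction of $\mu$ to $J$. That restriction is finite and has at least two support points, so Lemma 2.1 applies to it with $w=Kn^{-1/2}$.

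For an arm with one of these conditioned priors, a success changes the expectation $x$ by $v/x$, and a failure changes it by $-v/(1-x)$. The increment has mean zero and variance $v^2/\{x(1-x)\}$.

Take the age of the arm to be its information, and its value to be $X=n^{1/2}(x-a)$, with $[a,b]$ as in Lemma 2.1. Put

$$\sigma(X,t)=\frac{n\,v(x,nt)}{\{x(1-x)\}^{1/2}}\quad(a<x<b),\qquad\sigma=0\quad\text{otherwise}.$$

The steps of $X$ have variance exactly $\sigma^2/n$ and modulus at most $K^3n^{-1/2}$. By (3), $\sigma$ is continuous and nonincreasing in $t$, and

$$\sigma\le K^{5/2},\qquad|\partial\sigma/\partial X|\le2K^{3/2}+K^{7/2},\qquad|\partial\sigma/\partial t|\le K^{11/2}.$$

Assumption 4.1 therefore holds with $A=K^6$.

Apply Theorem 4.1 with $\theta=1/n$, and divide the payoffs by $n^{1/2}$. We obtain a strategy $\tilde\pi$ for the remaining observations whose shortfall, under $\tilde R$ and $\tilde L$, is at most

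$$CK^{30}n^{1/2-1/24}.\tag{24}$$

When the informations differ, $\tilde\pi$ chooses the less informed arm whenever its conditioned expectation is at least that of the other minus $n^{-3/2}$.

Follow $\tilde\pi$ unless it is about to violate Berry's rule for the true posteriors. In that event, finish with any strategy that obeys the rule.

A violation cannot occur when the informations agree. Indeed, an arm with strictly larger true expectation then has the larger success exponent, and hence the strictly larger conditioned expectation.

When the informations differ, note that the true and conditioned expectations of an arm differ by at most its posterior probability of $J^c$. This probability is a nonnegative martingale starting from at most $2n^{-5}$. With probability at least $1-4n^{-3}$ it stays below $n^{-2}$ for both arms. On that event no violation occurs, since $2n^{-2}\le n^{-3/2}$.

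Finally, replacing $\tilde R,\tilde L$ by the true posteriors changes the expected payoff of every strategy by at most $4n^{-4}$. So the shortfall in the second phase exceeds (24) by at most a constant.

The whole strategy obeys Berry's rule. Adding (23) and (24) gives

$$V_n-U_n\le Cn^{1/2-1/1600}(\log n)^{1/2}+Cn^{1/2-1/240}\le Cn^{1/2-1/2000}.$$

This proves Theorem 1.1. ∎

**6. Concluding remarks.** The threshold in Berry's rule cannot be relaxed on the scale $n^{-1/2}$. Fix $c>0$, let $n$ be large and even, and give both arms the prior with equal masses at $\frac12\pm\frac12cn^{-1/2}$. Suppose the less informed arm had to be chosen whenever its expectation was at least that of the other minus $cn^{-1/2}$. The observations would then come in pairs, one on each arm, and the expected number of successes would be $n/2$. On the other hand, one may observe the right arm $n/2$ times and then keep to the arm of larger expectation. By the central limit theorem this earns at least $n/2+c'n^{1/2}$, with $c'>0$ depending on $c$. Thus (2) fails for the relaxed rule.

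Theorem 4.1 also applies to continuous observation. Let the arms be Wiener processes with unit variance and independent unknown drifts, observed for a total time of one. Let their priors have the form $\exp(rp-tp^2/2)\,d\mu(p)$, up to normalization, where $\mu$ is any common measure of bounded support and $t$ is the information. The posterior mean is a martingale diffusion whose dispersion coefficient is the posterior variance [3]. The proof of Lemma 2.1, with $T=p$ and $\psi=p^2/2$, shows that this coefficient is bounded, Lipschitz and nonincreasing in $t$. If the arm may be changed at multiples of $1/n$, Assumption 4.1 holds after a translation, with $A$ independent of $n$. The loss from obeying Berry's rule is then $O(n^{-1/24})$, and it vanishes in the continuous-time limit.

We have not proved that $U_n=V_n$ for Bernoulli arms. The proof of Theorem 3.1 uses the fact that one arm cannot pass the other without first drawing level with it, both in (10) and in the formula for $D_{I-1}$. Bernoulli expectations can jump over one another. Theorem 1.1 bounds what such jumps can cost, but whether they ever cost anything remains open.
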